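# Generalized Monotone Operators, Exceptional Sets and Nested Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** László proved that a hemicontinuous operator on an open convex subset of a Banach space is strictly quasimonotone, pseudomonotone or strictly pseudomonotone if it has that property locally outside a suitable closed set $C$ and satisfies a nonvanishing condition along all segments meeting $C$. We prove the three statements together by one nested interval argument. Under the same nonvanishing condition, the domain may be any convex set, $C$ may be any subset of it, and hemicontinuity is needed only at the points of $C$. László asked whether, in his setting, the condition need only be imposed on segments with endpoints outside $C$. We show that the answer is yes for pseudomonotonicity and no for the two strict properties.

*Keywords:* Generalized monotone operator, local-to-global principle, exceptional set, generalized convex function

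*Mathematics Subject Classification:* 26A48, 26B25, 47H05

## 1. Introduction

This note gives a short proof of the main result of László [11], which derives a global generalized monotonicity property of an operator from the same property assumed locally outside an exceptional set.

Throughout, $X$ is a real Banach space with dual $X^*$, and $D\subseteq X$ is convex. We write $[x,y]$ and $(x,y)$ for closed and open segments. Following [3, 4, 5], an operator $A:D\to X^*$ is

- *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$;
- *strictly quasimonotone* (SQ) if it is quasimonotone and, whenever $x\ne y$, some $z\in(x,y)$ satisfies $\langle Az,y-x\rangle\neq0$;
- *pseudomonotone* (PM) if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
- *strictly pseudomonotone* (SP) if $x\neq y$ and $\langle Ax,y-x\rangle\ge0$ imply $\langle Ay,y-x\rangle>0$.

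Here $x,y$ range over $D$. Let $\mathcal P$ stand for one of SQ, PM and SP. By the form of the definitions, $A$ has $\mathcal P$ on $D$ exactly when it has $\mathcal P$ on every segment in $D$.

We say that $A$ has $\mathcal P$ *locally at* $z\in D$ if it has $\mathcal P$ on $B\cap D$ for some open ball $B$ centered at $z$. It is *hemicontinuous at* $z$ if, for each $h\in X$, $A(z+th)\to Az$ in the weak\* topology as $t\to0$ with $z+th\in D$.

**Theorem 1.1** ([11, Theorems 3.6–3.8]). *Let $D$ be open and convex. Let $C\subseteq D$ be closed in $D$, with empty interior, and such that $[x,y]\cap C$ is at most countable for all $x,y\in D\setminus C$. Let $A:D\to X^*$ be hemicontinuous and satisfy*

$$\langle Az,y-x\rangle\ne0\quad\text{for all distinct }x,y\in D\text{ and all }z\in[x,y]\cap C.\tag{1}$$

*If $A$ has $\mathcal P$ locally at each point of $D\setminus C$, then $A$ has $\mathcal P$ on $D$.*

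For ordinary monotonicity, finite exceptional sets were treated in [9], closed countable ones in [7], and certain sets of first category in [8]. Two short local-to-global proofs for ordinary monotonicity, with no exceptional set, appear in [10].

The proof of Theorem 1.1 in [11] starts from three theorems in one variable, based on finite coverings. It removes the exceptional set by transfinite induction over the Cantor–Bendixson derivatives. It then uses two approximation lemmas and three separate arguments to pass to operators.

The closest later work known to us is by László and Viorel [12]. They avoid the transfinite induction by observing that a nonzero value determines the sign nearby, and we use this observation too. Their proofs treat the properties separately, rely on the covering theorems of [11], and reach endpoints in the exceptional set by approximation. Their results concern lower semicontinuous set-valued operators, a setting that we do not consider.

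Our proof shrinks a counterexample to a point, which can lie neither in $C$ nor outside it. It uses no covering and no approximation of endpoints, and the only outside result it needs is the nested interval theorem. The method is Bolzano's bisection; see [2, 13] for general local-to-global principles on intervals. The description of generalized monotonicity on a line by signs goes back to [6].

Section 2 treats functions of one variable. Section 3 begins with Theorem 3.1, which contains Theorem 1.1. **The entire proof consists of Theorems 2.1 and 3.1.** The rest of Section 3 examines condition (1) and answers a question from [11]. Section 4 gives the consequences for generalized convex functions.

## 2. Generalized monotone functions of one real variable

The following statement contains Theorems 2.2–2.4 of [11] (take $Y=\emptyset$) and Theorem 2.9 of [11].

**Theorem 2.1.** *Let $J\subseteq\mathbb R$ be an interval and $Y\subseteq J$ any subset. Suppose that $f:J\to\mathbb R$ has $\mathcal P$ locally at each point of $J\setminus Y$, and is continuous and nonzero at each point of $Y$. Then $f$ has $\mathcal P$ on $J$.*

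**Proof.** Call an interval $[a,b]\subseteq J$, $a<b$, *bad* if

$$\begin{array}{ll}
\operatorname{sgn}f(a)>\operatorname{sgn}f(b), &\text{when }\mathcal P=\mathrm{PM},\\[2pt]
f(a)\ge0\ge f(b), &\text{when }\mathcal P=\mathrm{SP},\\[2pt]
f(a)>0>f(b)\ \text{ or }\ f\equiv0\text{ on }(a,b), &\text{when }\mathcal P=\mathrm{SQ}.
\end{array}$$

These conditions are the negations of the definitions. Thus $f$ has $\mathcal P$ on an interval exactly when that interval contains no bad one.

*Every bad interval $[a,b]$ contains a bad interval at most two thirds as long.* For PM and SP, one of its two halves is bad, whatever the sign of $f$ at the midpoint. For SQ, if $f$ vanishes on the middle third, that third is bad. Otherwise choose $m$ in the middle third with $f(m)\ne0$. Then $f(a)>0>f(b)$, so $[m,b]$ is bad if $f(m)>0$, and $[a,m]$ is bad if $f(m)<0$.

If $f$ fails $\mathcal P$, we therefore obtain nested bad intervals shrinking to a point $t\in J$. Then $f$ does not have $\mathcal P$ locally at $t$, so $t\in Y$. Hence $f$ is positive throughout, or negative throughout, a neighborhood of $t$ in $J$. Such a neighborhood contains no bad interval, a contradiction. $\square$

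**Remark 2.2.** For plain quasimonotonicity the shrinking step fails, since an interval of zeros may separate the positive values from the negative ones. The conclusion fails as well [11, Example 2.6].

## 3. Generalized monotone operators outside an exceptional set

Restriction to a segment gives the main result.

**Theorem 3.1.** *Let $D$ be convex and $C\subseteq D$ any subset. Suppose that $A:D\to X^*$ satisfies (1), is hemicontinuous at each point of $C$, and has $\mathcal P$ locally at each point of $D\setminus C$. Then $A$ has $\mathcal P$ on $D$.*

**Proof.** Fix distinct $x,y\in D$. For $t\in[0,1]$ put

$$x_t=x+t(y-x),\qquad f(t)=\langle Ax_t,y-x\rangle,$$

and let $Y=\{t:x_t\in C\}$. Since $\langle Ax_t,x_b-x_a\rangle=f(t)(b-a)$, the function $f$ has $\mathcal P$ on an interval $I\subseteq[0,1]$ exactly when $A$ has $\mathcal P$ on $\{x_t:t\in I\}$. So $f$ has $\mathcal P$ locally at each point outside $Y$. At each point of $Y$ it is continuous by hemicontinuity and nonzero by (1). By Theorem 2.1, $f$ has $\mathcal P$ on $[0,1]$, that is, $A$ has $\mathcal P$ on $[x,y]$. $\square$

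This proves Theorem 1.1.

**Remark 3.2.** If $D$ is open and $\dim X\ge2$, condition (1) forces $C=\emptyset$. Indeed, given $z\in C$, choose a small $h\ne0$ in the kernel of $Az$; then $x=z-h$ and $y=z+h$ violate (1). The proof above does not use this fact, and Theorem 3.1 applies with nonempty $C$ when, for example, $D$ is a segment.

This remark gives added interest to the question at the end of Section 3 of [11]: can (1) be replaced in Theorem 1.1 by

$$\langle Az,y-x\rangle\ne0\quad\text{for all distinct }x,y\in D\setminus C\text{ and all }z\in[x,y]\cap C\,?\tag{2}$$

For pseudomonotonicity it can. The set $C$ of Theorem 1.1 is nowhere dense, so the next theorem covers it. The last step of the proof is the standard perturbation that leads from quasimonotonicity to pseudomonotonicity at a point where the operator is nonzero (compare [1]).

**Theorem 3.3.** *Let $D$ be open and convex, and let $C\subseteq D$ be of first category in $X$. If $A:D\to X^*$ is hemicontinuous, satisfies (2), and is locally pseudomonotone at each point of $D\setminus C$, then $A$ is pseudomonotone on $D$.*

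**Proof.** Theorem 3.1, applied with a segment as the domain, shows that $A$ is pseudomonotone on every segment with endpoints in $D\setminus C$.

Given $u,v\in D$, Baire's theorem provides a small vector $h$ outside the first category set $\bigcup_{n\in\mathbb Z\setminus\{0\}}\big(n(C-u)\cup n(C-v)\big)$. Then

$$u_n:=u+h/n\in D\setminus C,\qquad v_n:=v+h/n\in D\setminus C\qquad(n\in\mathbb Z\setminus\{0\}).\tag{3}$$

If $\langle Au,v-u\rangle>0$, then $\langle Au_n,v-u\rangle>0$ for large $n$. Since $v_n-u_n=v-u$, it follows that $\langle Av_n,v-u\rangle\ge0$, and in the limit $\langle Av,v-u\rangle\ge0$. Thus $A$ is quasimonotone on $D$.

Suppose now that $\langle Au,v-u\rangle\ge0>\langle Av,v-u\rangle$. Move $u$ to the last zero of the continuous function $w\mapsto\langle Aw,v-u\rangle$ on $[u,v]$. We then have $\langle Au,v-u\rangle=0$, and $\langle Aw,w-u\rangle<0$ for all $w\in(u,v)$. So $A$ is not locally pseudomonotone at $u$, and $u\in C$.

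Choose $h$ as in (3) for this pair; $h\neq0$ because $u\in C$. Condition (2) for the segment $[u-h,u+h]$ gives $\langle Au,h\rangle\ne0$. Changing the sign of $h$ if necessary, assume $\langle Au,h\rangle>0$. For $n\geq1$ we have $\langle Au,v_n-u\rangle=\langle Au,h\rangle/n>0$, so quasimonotonicity yields

$$0\le\langle Av_n,v_n-u\rangle=\langle Av_n,v-u\rangle+\tfrac1n\langle Av_n,h\rangle\longrightarrow\langle Av,v-u\rangle<0,$$

a contradiction. $\square$

For both strict properties the answer is negative.

**Example 3.4.** Let

$$D=\left(-\tfrac12,\tfrac12\right)^2,\qquad C=\{z\in D:z_2=0\},\qquad Az=(z_1z_2^2,\,1).$$

A segment with endpoints outside $C$ meets $C$ at most once, and is not horizontal if it does. Since $A=(0,1)$ on $C$, condition (2) holds, as do the assumptions on $C$ in Theorem 1.1.

Consider a segment in one of the two open convex halves of $D\setminus C$, with direction $h\ne0$, and put $f(t)=\langle A(x+th),h\rangle$ along it. If $f(t)=0$ and $z=x+th$, then $h_2=-h_1z_1z_2^2$. Hence $h_1\ne0$ and

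$$f'(t)=h_1^2z_2^2+2h_1h_2z_1z_2=h_1^2z_2^2\,(1-2z_1^2z_2)>0.$$

Thus $f$ is strictly increasing near each of its zeros. Theorem 2.1, with $Y=\{t:f(t)\neq0\}$, shows that $f$ is both SP and SQ. Therefore $A$ is SP and SQ on each half of $D\setminus C$. However, $\langle Az,y-x\rangle=0$ for all $x,y,z\in C$, so $A$ is neither SP nor SQ on $D$.

## 4. Consequences for generalized convex functions

Let $D$ be an open convex subset of a real Hilbert space, and let $g:D\to\mathbb R$ be differentiable. The function $g$ is *strictly quasiconvex* if $g(z)<\max\{g(x),g(y)\}$ whenever $x\ne y$ and $z\in(x,y)$. It is *pseudoconvex* if $\langle\nabla g(x),y-x\rangle\ge0$ implies $g(y)\ge g(x)$. It is *strictly pseudoconvex* if the last inequality is moreover strict for $x\neq y$. The local versions are defined with balls, as before.

We use the following known characterization. It involves only restrictions to lines, so the dimension of the space plays no role.

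**Proposition 4.1** ([3, 4, 5]). *The function $g$ is strictly quasiconvex, pseudoconvex or strictly pseudoconvex if and only if $\nabla g$ is, respectively, SQ, PM or SP.*

Part (a) below contains Theorems 4.5–4.7 of [11].

**Corollary 4.2.** *Let $C\subseteq D$, and suppose that $\nabla g$ is hemicontinuous.*

*(a) If $\nabla g$ satisfies (1), and $g$ has one of the three properties above locally at every point of $D\setminus C$, then $g$ has that property on $D$.*

*(b) If $C$ is of first category, $\nabla g$ satisfies (2), and $g$ is locally pseudoconvex at every point of $D\setminus C$, then $g$ is pseudoconvex on $D$.*

**Proof.** Apply Proposition 4.1 on small balls, then Theorem 3.1 for (a) or Theorem 3.3 for (b), and finally Proposition 4.1 on $D$. $\square$
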